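# Exact KKT conditions of optimal degree in convex multiobjective SIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna and Kanzi obtained Karush–Kuhn–Tucker (KKT) characterizations of three types of solutions of convex multiobjective semi-infinite programs, each under a data qualification. We remove all the qualifications by allowing multipliers and subgradients to be polynomials in one infinitesimal variable. For $n$ variables and $p$ objectives, the resulting conditions are exact identities with at most $n$ constraint terms. Degree $\binom n2$ suffices for weak and isolated efficiency, and degree $\binom n2+\min\{p-1,n\}$ suffices for efficiency. All these bounds are attained. We also find the weakest qualifications for the real perturbed KKT condition and, for linear objectives, the real strong KKT condition.

## 1 Introduction

Consider the convex multiobjective semi-infinite program

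$$(P)\qquad \text{minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le 0,\ t\in T.$$

The functions $f_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,p\}$, are convex. The functions $g_t:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $T$ is arbitrary. We denote the feasible set by $S$ and fix $\hat x\in S$.

The point $\hat x$ is *weak efficient* if no $x\in S$ has $f_i(x)<f_i(\hat x)$ for all $i$. It is *efficient* if no $x\in S$ has $f(x)\leqq f(\hat x)$ componentwise and $f(x)\ne f(\hat x)$. It is *isolated efficient* with constant $\nu>0$ if

$$\varphi(x):=\max_{i\in I}\{f_i(x)-f_i(\hat x)\}\ge\nu\|x-\hat x\|\qquad\forall x\in S.$$

Goberna and Kanzi [9] characterize these solutions by the weak, strong and perturbed KKT conditions, respectively, under assumptions on the data. Our aim is to characterize them for every problem $(P)$. The closest earlier work falls into four groups.

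- **Conditions under qualifications.** Strong KKT conditions and isolated solutions of nonsmooth semi-infinite problems are studied in [8, 12, 20].
- **Asymptotic conditions.** The scalar conditions of [10] and of Caro, Correa and Hantoute [6, Theorem 7] need no qualification in our setting. They take a limit or a closure *after* subgradients of different constraints have been added, so the multipliers need not be attained.
- **Reduction methods.** Exact conditions are known through cones of constancy [2], facial reduction [3, 14, 19], and immobile indices for finitely representable index sets [13]. Our proof is a facial reduction. The coefficient lists of our polynomial normals are, up to sign, the facial reduction sequences of Liu and Pataki [14].
- **Lexicographic methods.** Lexicographic separation and multipliers appear in [15, 16], sequential and hyperreal weights for Pareto optima in [7], and ordered fields of rational functions for semi-infinite linear systems in [11]. We take the use of infinitesimals from this tradition.

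Our conditions are finite identities between polynomials. Limits occur only in the definition of the active subgradients, where subgradients of different constraints are never added. The main results are summarized below.

| Solution | Assumption in [9] | Assumption here | Optimal degree |
|---|---|---|---|
| weak efficient | weak Abadie and closed cone qualifications | none | $\binom n2$ |
| efficient | extended Abadie and Maeda qualifications | none | $\binom n2+\min\{p-1,n\}$ |
| isolated efficient | continuous problem, $C^1$ constraints, Mangasarian–Fromovitz qualification | none | $\binom n2$ |

In each case $n$ constraint terms suffice and may be needed. The lower bounds hold already for linear constraints depending continuously on a compact index set. To our knowledge, both the finite identities for arbitrary $T$ and the optimal degrees are new.

Section 2 introduces polynomial subgradients, proves a representation theorem for normal vectors, and constructs the extremal problems. Sections 3, 4 and 5 deal with weak efficiency, efficiency and isolated efficiency. The last two also determine when real multipliers suffice.

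## 2 Polynomial subgradients

We write $x'y$ for the scalar product, $\mathbb B_n$ for the closed unit ball, and $e_1,\dots,e_n$ for the standard basis. For a set $M$, $\operatorname{cone}M$ is the convex cone generated by $M\cup\{0\}$, and $M^0=\{d: y'd\le0\ \forall y\in M\}$. The cone of feasible directions is $D(S,\hat x)=\operatorname{cone}(S-\hat x)$, its closure is $C(S,\hat x)$, and its polar is $N(S,\hat x)$.

Following [9], put $T(\hat x)=\{t:g_t(\hat x)=0\}$ and

$$F=\bigcup_{i\in I}\partial f_i(\hat x),\quad F_*=\operatorname{conv}F,\quad G=\bigcup_{t\in T(\hat x)}\partial g_t(\hat x),\quad G_*=\operatorname{cone}G.$$

Then $G_*\subseteq N(S,\hat x)$ and $\partial\varphi(\hat x)=F_*$. We use standard convex analysis [18] freely. In particular, $\hat x$ minimizes a finite convex function $h$ on a convex set $Q\ni\hat x$ if and only if $0\in\partial h(\hat x)+N(Q,\hat x)$.

For $a\in\mathbb R[\tau]$, we write $a\succ0$ if $a(\tau)>0$ for all small $\tau>0$. This total order extends to the field $\mathbb K=\mathbb R(\tau)$. The lowest exponent occurring in $a$ is $\operatorname{ord}a$, with $\operatorname{ord}0=\infty$. A real vector satisfies $w\ge_{\rm lex}0$ if it is zero or its first nonzero entry is positive.

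**Lemma 1.** *Let $y_1,\dots,y_r\in\mathbb R[\tau]$. Then $\sum_l y_lw_l\succeq0$ for all real $w\ge_{\rm lex}0$ if and only if, for some $k\in\{0,\dots,r\}$, the polynomials $y_1,\dots,y_k$ are positive with strictly increasing orders and the others vanish.*

*Proof.* For sufficiency, let $w_l>0$ be the first nonzero entry of $w$. Either $l>k$ and the sum vanishes, or $y_lw_l$ is its only term of lowest order. For necessity, we have $y_l\succeq0$ and $y_l-\lambda y_{l+1}\succeq0$ for all real $\lambda>0$. If $y_{l+1}\ne0$, this forces $\operatorname{ord}y_l<\operatorname{ord}y_{l+1}$. ∎

The next lemma is a form of lexicographic separation [16].

**Lemma 2.** *Let $K\ni0$ be a convex cone in a Euclidean space $E$, and let $e\in E\setminus K$. There is $z=z_0+\dots+\tau^\rho z_\rho$, with nonzero pairwise orthogonal coefficients in $E$, such that $z'y\preceq0$ for all $y\in K$ and $z'e=\tau^\rho$. In particular, $\rho\le\dim E-1$.*

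*Proof.* We use induction on $\dim E$. Separation gives $0\ne z_0\in E$ with $z_0'y\le0\le z_0'e$ for all $y\in K$. If $z_0'e>0$, as must happen in dimension one, rescale $z_0$. Otherwise, apply the induction hypothesis to $K\cap z_0^\perp$ in $E\cap z_0^\perp$ to get $\tilde z$, and put $z=z_0+\tau\tilde z$. ∎

We associate the following objects with $\hat x$.

- For a finite convex function $h$, the cone of *polynomial subgradient pairs* is
$$\partial^\tau h(\hat x)=\{(\xi,\alpha)\in\mathbb R[\tau]^n\times\mathbb R[\tau]:\ \alpha\succeq0,\ \ \xi'(x-\hat x)\preceq\alpha\,(h(x)-h(\hat x))\ \ \forall x\in\mathbb R^n\}.$$
If $\alpha=0$, then $\xi=0$. If $\alpha\succ0$, membership means that $\xi/\alpha$ lies in $\partial_{\mathbb K}h(\hat x)$, the set of vectors in $\mathbb K^n$ satisfying the subgradient inequality at all real $x$.

- A *cut* of $g_t$ at $x$ is a pair $(v,\varepsilon)$ with $v\in\partial g_t(x)$ and $\varepsilon=-g_t(x)-v'(\hat x-x)$. Thus $g_t(\hat x+d)\ge v'd-\varepsilon$ for all $d$, and $\varepsilon\ge0$.

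- A *frame* is an orthonormal list $U=(u_1,\dots,u_r)$ with $r\ge1$. It is *active* if there are cuts $(v_k,\varepsilon_k)$ of constraints $g_{t_k}$ at points $x_k\to\hat x$, and numbers $s_{kl}>0$, such that, as $k\to\infty$,
$$v_k=\sum_{l=1}^r s_{kl}u_l+o(s_{kr}),\qquad s_{k,l+1}=o(s_{kl})\ \ (l<r),\qquad \varepsilon_k=o(s_{kr}).\tag{1}$$
The family of active frames is $\mathcal A$. Such expansions of sequences are familiar from the theory of higher-order tangents [4].

- A frame $U$ determines the convex cones
$$H_U=\{d:(u_1'd,\dots,u_r'd)\le_{\rm lex}0\},\qquad P_U=\{\zeta\in\mathbb R[\tau]^n:\zeta'd\preceq0\ \ \forall d\in H_U\}.$$
By Lemma 1, $P_U$ consists of the sums $\beta_1u_1+\dots+\beta_ku_k$, $0\le k\le r$, where the $\beta_l$ are positive polynomials of strictly increasing orders.

- The set of *active polynomial subgradients* is $G^\tau=\{0\}\cup\bigcup_{U\in\mathcal A}P_U$. Constant sequences in (1) show that $\mathbb R_+G\subseteq G^\tau$.

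**Example 1.** Let $f(x)=(-x_1,-x_2)$, $g_t(x)=x_1\cos t+x_2\sin t-1$ for $t\in[-\pi,\pi]$, and $\hat x=e_1$. Here $G=\{e_1\}$. The indices $t_k=1/k$ show that $(e_1,e_2)$ is active, because $1-\cos t_k=o(\sin t_k)$. Hence $e_1+\tau e_2\in G^\tau$.

Suppose that (1) holds and $d\notin H_U$. For the first $l$ with $u_l'd\ne0$, we have $(v_k'd-\varepsilon_k)/s_{kl}\to u_l'd>0$. Therefore

$$d\notin H_U\ \Longrightarrow\ g_{t_k}(\hat x+d)>0\ \text{ for all large }k.\tag{2}$$

Given a subspace $V$, let $\pi_V$ be the orthogonal projection onto $V^\perp$. If a frame $U$ is not contained in $V$, put $a_V(U)=\pi_Vu_l/\|\pi_Vu_l\|$, where $u_l$ is its first vector outside $V$. For $d\in V^\perp$,

$$a_V(U)'d<0\ \Longrightarrow\ d\in H_U\ \Longrightarrow\ a_V(U)'d\le0.\tag{3}$$

If $U$ is contained in $V$, then $V^\perp\subseteq H_U$.

For a family $\mathcal U$ of frames, put

$$H_{\mathcal U}=\bigcap_{U\in\mathcal U}H_U,\qquad A(\mathcal U,V)=\{a_V(U):U\in\mathcal U,\ U\not\subseteq V\},$$

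with $H_\emptyset=\mathbb R^n$. We call $\mathcal U$ *closed* if $A(\mathcal U,V)$ is compact for every subspace $V$. Finite families are closed, and so are finite unions of closed families.

**Proposition 1.** *The family $\mathcal A$ is closed, and $H_{\mathcal A}=D(S,\hat x)$.*

*Proof.* Every sequence of nonzero vectors $v_k$ has a subsequence of the form $\sum_l s_{kl}u_l$, where $(u_l)$ is a frame, $s_{kl}>0$ and $s_{k,l+1}=o(s_{kl})$. Indeed, pass to a subsequence with $v_k/\|v_k\|\to u_1$ and put $s_{k1}=u_1'v_k$. The remainder $v_k-s_{k1}u_1$ lies in $u_1^\perp$ and is $o(s_{k1})$. Repeat with the remainder until it vanishes along a subsequence.

We claim that $a\in A(\mathcal A,V)$ if and only if there are cuts $(v_k,\varepsilon_k)$ at points $x_k$ such that $\pi_Vv_k\ne0$ and

$$\Big(x_k,\ \frac{\pi_Vv_k}{\|\pi_Vv_k\|},\ \frac{\varepsilon_k}{\|\pi_Vv_k\|}\Big)\to(\hat x,a,0).\tag{4}$$

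If (1) holds and $u_l$ is the first vector outside $V$, then $\pi_Vv_k=s_{kl}\pi_Vu_l+o(s_{kl})$, which gives (4). Conversely, given (4), expand a subsequence of $v_k$ as above and truncate the frame after its first vector $u_l\notin V$. The same formula shows that $\varepsilon_k=o(s_{kl})$. So the truncated frame $U$ is active, and $a_V(U)=a$.

By the claim, $A(\mathcal A,V)$ is a section of the closure of the set of all triples of the form in (4). It is thus a closed subset of the unit sphere, and $\mathcal A$ is closed.

By (2), $D(S,\hat x)\subseteq H_{\mathcal A}$. Now let $d\notin D(S,\hat x)$. For each $k$, the point $y=\hat x+d/k$ violates some constraint $g=g_{t_k}$. For $\mu>0$, let $x_\mu$ minimize $g+\|\cdot-y\|^2/(2\mu)$. Then $v=(y-x_\mu)/\mu\in\partial g(x_\mu)$ and

$$g(x_\mu)+v'(y-x_\mu)\ge\min_x\Big\{g(x)+\frac{\|x-y\|^2}{2\mu}\Big\}.$$

The right side is the Moreau envelope, which tends to $g(y)\in(0,+\infty]$ as $\mu\downarrow0$. The proximal map is nonexpansive, and its value at $\hat x\in\operatorname{dom}g$ tends to $\hat x$. Hence a small $\mu$ gives a cut $(v_k,\varepsilon_k)$ at a point $x_k$ with

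$$\|x_k-\hat x\|\le2\|d\|/k,\qquad v_k'd>k\varepsilon_k\ge0.$$

So (4) holds with $V=d^\perp$ and $a=d/\|d\|$. By (3), $d\notin H_{\mathcal A}$. ∎

**Lemma 3.** *Let $\mathcal U$ be closed, $w\in(H_{\mathcal U})^0$, and $A=A(\mathcal U,V)$ for a subspace $V$. Then $0\in\operatorname{conv}A$ or $w\in V+\operatorname{cone}A$.*

*Proof.* Suppose $0\notin\operatorname{conv}A$. By compactness, $\operatorname{cone}A$ is closed, and some $d_0\in V^\perp$ has $a'd_0<0$ for all $a\in A$. If $d\in V^\perp\cap A^0$, then (3) gives $d+\delta d_0\in H_{\mathcal U}$ for every $\delta>0$, so $w'd\le0$. The bipolar theorem in $V^\perp$ yields $\pi_Vw\in\operatorname{cone}A$. ∎

**Theorem 1 (Polynomial representation of normal vectors).** *Let $\mathcal U$ be a closed family of frames, and let $h_1,\dots,h_q$, $q\ge0$, be finite convex functions vanishing at $\hat x$. Let $c$ be the codimension of*

$$Q=\{x\in\hat x+H_{\mathcal U}:h_i(x)\le0,\ i=1,\dots,q\},$$

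*and put $\kappa=\min\{c+1,n\}$ and $m=\binom\kappa2+\min\{q,\kappa\}$. For every $w\in N(Q,\hat x)$ there are a family $\mathcal U_0\subseteq\mathcal U$ of at most $n$ frames, vectors $\zeta_U\in P_U$, and pairs $(\xi_i,\alpha_i)\in\partial^\tau h_i(\hat x)$, all of degree at most $m$, such that*

$$\tau^mw=\sum_{i=1}^q\xi_i+\sum_{U\in\mathcal U_0}\zeta_U.\tag{5}$$

*Proof.* We may assume $\hat x=0$. Let $\mathcal B_i$ be the family of active frames of the single constraint $h_i\le0$, and let $D_i=\operatorname{cone}\{x:h_i(x)\le0\}$. By Proposition 1, the family $\mathcal W=\mathcal U\cup\mathcal B_1\cup\dots\cup\mathcal B_q$ is closed, and

$$H_{\mathcal W}=H_{\mathcal U}\cap D_1\cap\dots\cap D_q=\operatorname{cone}Q.$$

Let $\mathcal M_k$ be the set of all sums as on the right of (5), with $\mathcal U_0$ any finite subfamily and all $\xi_i,\alpha_i,\zeta_U$ of degree at most $k$. It is a convex cone whose elements are nonpositive on $Q$, and $\mathcal M_k\cup\tau\mathcal M_k\subseteq\mathcal M_{k+1}$.

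**Step 1: the invariant.** We construct triples $(V,k,R)$, where $V$ is a subspace, $k\ge0$ is an integer and $R\subseteq\{1,\dots,q\}$, with the following properties.

(a) $\tau^kV\subseteq\mathcal M_k$.

(b) For each $i\in R$ there is $z^i=(\xi^i,\alpha^i)\in\partial^\tau h_i(0)$, of degree at most $k$, such that $-\xi^i\in\mathcal M_k$ and the coefficients of $z^i$ span a subspace $W_i\subseteq V\times\mathbb R$ of dimension at least two.

We start with $(\{0\},0,\emptyset)$. Property (a) implies $V\perp Q$, so $b:=\dim V\le c$. It also implies

$$\tau^kV+\tau^{k+1}V+\dots+\tau^{j}V\subseteq\mathcal M_j\qquad(j\ge k).\tag{6}$$

If $b=n$, then $\tau^kw\in\mathcal M_k$ and we stop. Otherwise $b\le\kappa-1$. Lemma 3 then gives finitely many $a_j\in A(\mathcal W,V)$ and $\mu_j>0$ such that

$$w\in V+\sum_j\mu_ja_j,\qquad\text{or}\qquad\sum_j\mu_ja_j=0\ \text{ with a nonempty sum}.\tag{7}$$

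**Step 2: representing each $a=a_j$.** Suppose first that $a=a_V(U)$ with $U\in\mathcal U$, and let $u_l$ be the first vector of $U$ outside $V$. Then $l-1\le b$, and

$$\tau^k(u_1+\tau u_2+\dots+\tau^{l-1}u_l)\in P_U.$$

Cancel its components in $V$ by (6), rescale, and multiply by a power of $\tau$. This gives

$$\tau^{k+b}a\in\mathcal M_{k+b}.\tag{8}$$

Suppose next that $a=a_V(U)$ with $U\in\mathcal B_i$. Let $E=(V+\mathbb Ra)\times\mathbb R$, of dimension $b+2$. Let $K$ be the orthogonal projection onto $E$ of $\operatorname{cone}\{(x,y):y\le-h_i(x)\}$. A polynomial pair with coefficients in $E$ belongs to $\partial^\tau h_i(0)$ exactly when it is nonpositive on $K$. Moreover, $(a,0)\notin K$: otherwise some $x\in V^\perp$ would have $h_i(x)\le0$ and $a'x>0$, contrary to (3). There are two cases.

*Case $i\in R$.* The space $E\cap W_i^\perp$ contains $(a,0)$ and has dimension at most $b$. Apply Lemma 2 there to $K\cap W_i^\perp$ and $(a,0)$. We get $z=(\xi,\alpha)$ of degree $\rho\le b-1$ such that $\xi-\tau^\rho a$ has coefficients in $V$.

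For $y\in K\setminus W_i^\perp$, the polynomial $(z^i)'y$ is negative and has order at most $k$. Hence $z^i+\tau^{k+1}z$ is nonpositive on all of $K$, and so lies in $\partial^\tau h_i(0)$. Adding $-\xi^i\in\mathcal M_k$ to its first component and using (6), we get $\tau^{k+1+\rho}a\in\mathcal M_{k+1+\rho}$. Thus (8) holds again.

*Case $i\notin R$.* Lemma 2, applied in $E$, gives $z=(\xi,\alpha)\in\partial^\tau h_i(0)$ of degree $\rho\le b+1$ such that $\xi-\tau^\rho a$ has coefficients in $V$. Multiplying by $\tau^k$ and using (6), we get $\tau^{k+\rho}a\in\mathcal M_{k+\rho}$. So (8) holds unless $\rho=b+1$. In that event we call $a$ *exceptional*, and the coefficients of $z$ span $E$.

**Step 3: the update.** Put $k^+=k+b+1$ if some $a_j$ is exceptional, and $k^+=k+b$ otherwise. With $V^+=V+\operatorname{cone}\{a_j\}_j$, Step 2 gives $\tau^{k^+}V^+\subseteq\mathcal M_{k^+}$. Under the first alternative in (7), we have $\tau^{k^+}w\in\mathcal M_{k^+}$ and we stop.

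Under the second alternative, $V^+$ is a subspace strictly containing $V$, and it satisfies (a) with $k^+$. The pairs $z^i$ already chosen still satisfy (b). If some $a=a_j$ is exceptional, choose one, add its index $i$ to $R$, and put $z^i=\tau^kz$. The coefficients of $z^i$ span $E\subseteq V^+\times\mathbb R$, and

$$-\tau^k\xi=\tau^{k^+}(-a)-\tau^k(\xi-\tau^{b+1}a)\in\mathcal M_{k^+},$$

by (6) and $-a\in V^+$. So (b) holds for this index too, and we repeat the construction.

The values of $b$ in successive rounds are distinct elements of $\{0,\dots,\kappa-1\}$. Hence there are at most $\kappa$ rounds, and these values add up to at most $\binom\kappa2$. Each round with an exceptional vector involves a new index $i$, so there are at most $\min\{q,\kappa\}$ such rounds. It follows that $\tau^mw\in\mathcal M_m$.

**Step 4: reduction to $n$ frames.** We now have (5) for some finite $\mathcal U_0$. Since $\xi_i$ is nonpositive on $D_i$, the convex sets

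$$\{d\in D_1\cap\dots\cap D_q:w'd>0\},\qquad H_U\quad(U\in\mathcal U_0),$$

have empty intersection. By Helly's theorem, some subfamily of at most $n+1$ of them has empty intersection. It includes the first set, because every $H_U$ contains $0$. Hence $w$ remains normal to $Q$ when $\mathcal U$ is replaced by a suitable subfamily of at most $n$ frames. This subfamily is closed, and the replacement does not increase $c$. Apply Steps 1–3 to it. ∎

For $w\in\mathbb R^n$, the *polynomial KKT system* at $\hat x$ is

$$(K_w)\qquad\sum_{i\in I}\xi_i+\sum_{j\in J}\zeta_j=\Big(\sum_{i\in I}\alpha_i\Big)w,\qquad(\xi_i,\alpha_i)\in\partial^\tau f_i(\hat x),\quad\zeta_j\in G^\tau,\quad\sum_{i\in I}\alpha_i\succ0,$$

with $J$ finite. The *degree* of a solution is the largest degree of its polynomials, and its *size* is $|J|$. The real multipliers of [9] give solutions of degree zero.

Discard the zero vectors $\zeta_j$ and choose active frames $U_j$ with $\zeta_j\in P_{U_j}$. Then $(K_w)$ implies

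$$\sum_{i\in I}\alpha_i\,(f_i(x)-f_i(\hat x))\succeq\Big(\sum_{i\in I}\alpha_i\Big)w'(x-\hat x)\qquad\forall x\in\hat x+\bigcap_{j}H_{U_j}.\tag{9}$$

In particular, (9) holds on $S$.

The next example provides all our lower bounds.

**Example 2.** Define $\phi_0=0$ and

$$\phi_r(w_1,\dots,w_r)=\big(\max\{0,\ \phi_{r-1}(w_2,\dots,w_r)-w_1\}\big)^2.$$

These functions are nonnegative, convex and $C^1$, and they vanish at $0$ together with their gradients. The set $B_r=\phi_r^{-1}(0)=\{w:w_1\ge\phi_{r-1}(w_2,\dots,w_r)\}$ satisfies

$$\operatorname{cone}B_r=\{w:w\ge_{\rm lex}0\}.\tag{10}$$

Indeed, small positive multiples of $w$ lie in $B_r$ if $w_1>0$, and none does if $w_1<0$. The case $w_1=0$ reduces to $B_{r-1}$.

On $\mathbb R^n$, put $\psi_1(x)=-x_1$, $h_1(x)=\phi_1(x_1)$ and, for $2\le k\le n$,

$$\psi_k(x)=x_{k-1}+\phi_{k-1}(x_1,\dots,x_{k-2},x_k),\qquad h_k(x)=x_{k-1}+\phi_k(x_{k-1},x_1,\dots,x_{k-2},x_k).$$

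For $0\le q\le\min\{p-1,n\}$, let $(P_q)$ have the objectives $f_i=h_i$ for $i\le q$ and $f_i(x)=x_n$ for $i>q$. Its constraints are the linear inequalities

$$g_{(k,y)}(x)=\psi_k(y)+\nabla\psi_k(y)'(x-y)\le0,\qquad(k,y)\in\{q+1,\dots,n\}\times\mathbb B_n.$$

When $q=n$, use identically zero constraint functions instead.

**Proposition 2.** *The point $\hat x=0$ is efficient for $(P_q)$, and isolated efficient for $(P_0)$. Every solution of $(K_0)$ for $(P_q)$ with $\gamma:=\sum_{i>q}\alpha_i\succ0$ has degree at least $\binom n2+q$ and size at least $n-q$.*

*Proof.* We have $g_{(k,y)}\le\psi_k$, with equality at $y$. So a point $x\in\mathbb B_n$ is feasible exactly when $\psi_k(x)\le0$ for all $k>q$. Suppose also that $h_k(x)\le0$ for $k\le q$. The first of these $n$ inequalities gives $x_1\ge0$. Inductively, the $k$-th gives $x_{k-1}=0$ and $x_k\ge0$. Hence $x\in\mathbb R_+e_n$.

By convexity, $0$ is therefore the only feasible point with $f(x)\leqq0$, so it is efficient. For $q=0$ we get $S\subseteq\mathbb R_+e_n$, so $0$ is isolated efficient with $\nu=1$.

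Now take a solution as in the statement. Pass to a subsequence in (1) along which the first component of the constraint index is constant. By (2), each nonzero $\zeta_j$ can then be assigned to an index $k>q$ such that $\zeta_j'x\preceq0$ whenever $\psi_k(x)\le0$. For $k>q$, let $z^k$ be the sum of the $\zeta_j$ assigned to $k$. For $k\le q$, put $z^k=\xi_k$. Since $\xi_i=\alpha_ie_n$ for $i>q$,

$$z^1+\dots+z^n=-\gamma e_n.\tag{11}$$

Neither $\psi_k$ nor $h_k$ depends on $x_l$ for $l>k$, so the coordinates $z^k_l$ with $l>k$ vanish. Put $o_k=\operatorname{ord}z^k_k$. Let $\delta_k=1$ for $k\le q$ and $\delta_k=0$ otherwise.

Suppose that $k\ge2$ and $z^k_k\ne0$. We have

$$\begin{aligned}\psi_k(x)\le0&\iff(-x_{k-1},x_1,\dots,x_{k-2},x_k)\in B_k,\\ h_k(x)\le y&\iff(y-x_{k-1},x_{k-1},x_1,\dots,x_{k-2},x_k)\in B_{k+1}.\end{aligned}$$

Apply (10) and Lemma 1 to the linear form $-(z^k)'x$ if $k>q$, and to $\alpha_ky-(z^k)'x$ if $k\le q$. The orders are then finite and strictly increasing along the corresponding list:

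$$\begin{aligned}&(z^k_{k-1},\,-z^k_1,\dots,-z^k_{k-2},\,-z^k_k)&&\text{if }k>q,\\&(\alpha_k,\ \alpha_k-z^k_{k-1},\,-z^k_1,\dots,-z^k_{k-2},\,-z^k_k)&&\text{if }k\le q.\end{aligned}$$

In the second case this forces $\operatorname{ord}z^k_{k-1}=\operatorname{ord}\alpha_k$. In both cases,

$$\operatorname{ord}z^k_{k-1}\le o_k-(k-1)-\delta_k,\qquad\operatorname{ord}z^k_l>\operatorname{ord}z^k_{k-1}\quad(l\ne k-1).\tag{12}$$

Also $o_1\ge\delta_1$: when $q\ge1$, apply the same argument to the list $(\alpha_1,-z^1_1)$.

By (11), $z^n_n=-\gamma\ne0$. We show by downward induction that $o_{k-1}=\operatorname{ord}z^k_{k-1}<\infty$ for $k=n,\dots,2$. Assume this for all indices larger than $k$. Then $o_k<\dots<o_n$, and for $j>k$, (12) gives

$$\operatorname{ord}z^j_{k-1}>o_{j-1}\ge o_k>\operatorname{ord}z^k_{k-1}.$$

Coordinate $k-1$ of (11) reads $z^{k-1}_{k-1}+z^k_{k-1}+\sum_{j>k}z^j_{k-1}=0$, and the assertion for $k$ follows.

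Summing the inequalities in (12), we obtain

$$\operatorname{ord}\gamma=o_n\ge\sum_{k=1}^n(k-1+\delta_k)=\binom n2+q.$$

Finally, every $z^k$ is nonzero, so $|J|\ge n-q$. ∎

## 3 Optimality conditions for weak efficiency

We say that the *weak polynomial KKT condition* holds at $\hat x$ if $(K_0)$ has a solution. In this section and in Section 5, $c$ is the codimension of $S$ and

$$m_S=\binom{\min\{c+1,n\}}2\le\binom n2.$$

**Theorem 2 (Characterization via the weak polynomial KKT condition).** *The following statements are equivalent.*

*(i) $\hat x$ is weak efficient.*

*(ii) The weak polynomial KKT condition holds at $\hat x$.*

*(iii) There are real $\lambda_i\ge0$ with sum one, ordinary subgradients $\eta_i\in\partial f_i(\hat x)$, and $\zeta_1,\dots,\zeta_n\in G^\tau$ of degree at most $m_S$, such that*

$$\tau^{m_S}\sum_{i\in I}\lambda_i\eta_i+\zeta_1+\dots+\zeta_n=0.$$

*For all $n$ and $p$, some problem requires both degree $\binom n2$ and size $n$ in (ii).*

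*Proof.* Under (i), $\hat x$ minimizes $\varphi$ on $S$. Hence $-\sum_i\lambda_i\eta_i\in N(S,\hat x)$ for suitable $\lambda_i$ and $\eta_i$. By Proposition 1, the set $\hat x+H_{\mathcal A}$ has the same codimension as $S$ and the same normal cone at $\hat x$. Theorem 1, with $\mathcal U=\mathcal A$ and $q=0$, gives (iii).

Statement (iii) gives (ii) with $(\xi_i,\alpha_i)=\tau^{m_S}\lambda_i(\eta_i,1)$. Under (ii), inequality (9) yields $\varphi\ge0$ on $S$, which is (i). The last assertion is Proposition 2 with $q=0$. ∎

If $S$ has nonempty interior, then $m_S=0$ and the identity is real.

For an illustration, consider the planar example of [9]. There $f(x)=(-x_1,-x_1)$, $\hat x=0$, and $g_t$ is the support function of

$$X_t=\{y\in\mathbb R^2_+:\|y\|^2\le2(1+t)y_2\},\qquad t=0,1,\dots.$$

The real weak KKT condition $0\in F_*+G_*$ fails. However, $(1/k,1/k^2)\in X_0=\partial g_0(0)$, so the frame $(e_1)$ is active. Thus (iii) holds with $\zeta_1=e_1$ and $\zeta_2=0$.

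## 4 Optimality conditions for efficiency

The *strong polynomial KKT condition* holds at $\hat x$ if $(K_0)$ has a solution with $\alpha_i\succ0$ for every $i\in I$.

The gap function of [9] is

$$\vartheta(\hat x,\eta,\lambda)=\sup_{y\in S}\sum_{i\in I}\lambda_i\eta_i'(\hat x-y).$$

For arguments with entries in $\mathbb K$, the equation $\vartheta(\hat x,\eta,\lambda)=0$ means that all these sums are $\preceq0$. The value $0$ is attained at $y=\hat x$.

**Theorem 3 (Characterization via the strong polynomial KKT condition and the gap function).** *Put $m=\binom n2+\min\{p-1,n\}$. The following statements are equivalent.*

*(i) $\hat x$ is efficient.*

*(ii) The strong polynomial KKT condition holds at $\hat x$ with degree at most $m$ and size at most $n$.*

*(iii) The strong polynomial KKT condition holds at $\hat x$.*

*(iv) $\vartheta(\hat x,\eta,\lambda)=0$ for some $\eta_i\in\partial_{\mathbb K}f_i(\hat x)$ and some positive $\lambda_i\in\mathbb K$ with sum one.*

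*For all $n$ and $p$, neither bound in (ii) can be lowered.*

*Proof.* (i)⇒(ii). The set

$$\Omega=\Big\{d:f(\hat x+d)\leqq f(\hat x),\ \ \sum_if_i(\hat x+d)<\sum_if_i(\hat x)\Big\}$$

is convex, and $s\Omega\subseteq\Omega$ for $0<s\le1$. By Proposition 1, efficiency gives $\Omega\cap H_{\mathcal A}=\emptyset$.

Let $\mathcal U\subseteq\mathcal A$ be any closed family with $\Omega\cap H_{\mathcal U}=\emptyset$. For each $l\in I$, the point $\hat x$ minimizes $f_l$ on

$$Q_l=\{x\in\hat x+H_{\mathcal U}:f_i(x)\le f_i(\hat x)\ \ \forall i\ne l\}.$$

So $-\eta_l\in N(Q_l,\hat x)$ for some $\eta_l\in\partial f_l(\hat x)$. Apply Theorem 1 to $-\eta_l$ and the $p-1$ functions $f_i-f_i(\hat x)$, $i\ne l$, and multiply by a power of $\tau$ if necessary. This gives a solution of $(K_0)$ of degree at most $m$ with $(\xi_l,\alpha_l)=\tau^m(\eta_l,1)$.

Add these $p$ solutions and merge the terms belonging to the same cone $P_U$. We obtain a solution of degree at most $m$ in which all $\alpha_i$ are positive. It has one constraint term for each of finitely many frames in $\mathcal U$.

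Carry out this construction first with $\mathcal U=\mathcal A$. By (9), $\Omega$ misses the intersection of the finitely many cones $H_U$ that are used. By Helly's theorem, it misses the intersection of at most $n$ of them. Repeating the construction with these frames proves (ii).

(ii)⇒(iii) is immediate.

(iii)⇒(iv). Take $\eta_i=\xi_i/\alpha_i$ and $\lambda_i=\alpha_i/\sum_l\alpha_l$. For $y\in S$ we have $\sum_i\xi_i'(\hat x-y)=\sum_j\zeta_j'(y-\hat x)\preceq0$.

(iv)⇒(i). The subgradient inequalities give $\sum_i\lambda_i(f_i(y)-f_i(\hat x))\succeq0$ on $S$. Since all $\lambda_i$ are positive, $\hat x$ is efficient.

Proposition 2 with $q=\min\{p-1,n\}$ shows that the degree bound is optimal. With $q=0$, it shows that the size bound is optimal. ∎

For ordinary programs, frames can be dispensed with. The classical rule then holds unchanged over $\mathbb K$.

**Corollary 1 (Finitely many constraints).** *Let $T$ be finite and all $g_t$ real-valued. Then $\hat x$ is efficient if and only if there are $\alpha_i\succ0$ and $\beta_t\succeq0$ in $\mathbb K$ such that*

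$$0\in\sum_{i\in I}\alpha_i\,\partial_{\mathbb K}f_i(\hat x)+\sum_{t\in T(\hat x)}\beta_t\,\partial_{\mathbb K}g_t(\hat x).$$

*Proof.* Sufficiency follows from the subgradient inequalities. For necessity, the inactive constraints hold near $\hat x$, so by convexity they can be dropped. Then $\hat x$ minimizes each $f_l$ subject to $g_t\le0$, $t\in T(\hat x)$, and $f_i-f_i(\hat x)\le0$, $i\ne l$. Apply Theorem 1 to these functions with $\mathcal U=\emptyset$, and add the resulting identities over $l$ as above. ∎

In Example 1, the strong polynomial KKT condition holds with $\alpha=(1,\tau)$ and $\zeta_1=e_1+\tau e_2$, so $\hat x$ is efficient. The *real strong KKT condition* requires $0\in\sum_i\alpha_i\partial f_i(\hat x)+G_*$ with real $\alpha_i>0$. It fails in that example, although the data are linear and Slater's condition holds.

The next theorem identifies the constraint systems for which this cannot happen. For linear systems, its condition amounts to local polyhedrality at $\hat x$ in the sense of [1]. We use Mirkil's theorem [17]: a closed convex cone in $\mathbb R^n$ is polyhedral if all its linear images in $\mathbb R^2$ are closed.

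**Theorem 4 (Weakest qualification for the real strong KKT condition).** *Fix the constraints, $\hat x\in S$ and $p\ge2$. The following statements are equivalent.*

*(i) The real strong KKT condition holds for every linear $f:\mathbb R^n\to\mathbb R^p$ for which $\hat x$ is efficient.*

*(ii) The cone $D=D(S,\hat x)$ is polyhedral and $N(S,\hat x)=G_*$.*

*Proof.* Assume (ii), and let $\hat x$ be efficient for a linear $f$. Tucker's theorem of the alternative gives $\alpha_i>0$ with $-\sum_i\alpha_i\nabla f_i\in D^0=G_*$. This proves (i).

Assume (i). Taking $f_i(x)=-w'x$ for all $i$, with $w\in N(S,\hat x)$, shows that $N(S,\hat x)=G_*$.

Let $L:\mathbb R^n\to\mathbb R^2$ be linear, and suppose that $v\in\overline{LD}\setminus LD$. Then $v$ is a nonzero boundary point of the convex cone $LD$. In suitable coordinates, $v=(-1,0)$ and $LD\subseteq\{y:y_2\ge0\}$. Thus $LD\cap(-\mathbb R^2_+)=\{0\}$, and $\hat x$ is efficient for $f=(L_1,L_2,\dots,L_2)$. By (i), some vector with two positive entries is nonnegative on $LD$, and hence at $v$. This is impossible.

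So $LD$ is closed, and $L\overline D=LD$, for every $L$. By Mirkil's theorem, $\overline D$ is polyhedral.

Each nonempty face of $\overline D$ is now of the form $\Phi=\overline D\cap a^\perp$. Using $Ld=(a'd,b'd)$, we see that every linear form $b$ takes the same values on $D\cap\Phi$ as on $\Phi$. These two convex cones therefore have the same closure, so the relative interior of $\Phi$ lies in $D$. The relative interiors of the faces cover $\overline D$, so $D=\overline D$. ∎

## 5 Optimality conditions for isolated efficiency

The *perturbed polynomial KKT condition* holds at $\hat x$ with constant $\nu>0$ if $(K_w)$ has a solution for every $w\in\nu\mathbb B_n$.

**Theorem 5 (Characterization via the perturbed polynomial KKT condition).** *The point $\hat x$ is isolated efficient with constant $\nu$ if and only if the perturbed polynomial KKT condition holds with the same constant. In that case each system $(K_w)$, $w\in\nu\mathbb B_n$, has a solution of degree at most $m_S$ and size at most $n$. For all $n$ and $p$, some problem requires both degree $\binom n2$ and size $n$.*

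*Proof.* Isolated efficiency with constant $\nu$ means that $\varphi(x)\ge w'(x-\hat x)$ for all $x\in S$ and $w\in\nu\mathbb B_n$. By (9), the perturbed polynomial KKT condition implies these inequalities.

The inequalities say that $\hat x$ minimizes $\varphi(x)-w'x$ on $S$ for each such $w$. They are therefore equivalent to

$$\nu\mathbb B_n\subseteq F_*+N(S,\hat x).\tag{13}$$

Given $w\in\nu\mathbb B_n$, choose real $\lambda_i\ge0$ with sum one and $\eta_i\in\partial f_i(\hat x)$ such that $w-\sum_i\lambda_i\eta_i\in N(S,\hat x)$. Theorem 1, with $\mathcal U=\mathcal A$ and $q=0$, solves $(K_w)$ with $(\xi_i,\alpha_i)=\tau^{m_S}\lambda_i(\eta_i,1)$. Optimality of the bounds follows from Proposition 2 with $q=0$ and $w=0$. ∎

The *real perturbed KKT condition* is $0\in\operatorname{int}(F_*+G_*)$. An elementary separation argument gives the exact qualification for it, with no continuity or differentiability assumption.

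**Theorem 6 (Weakest qualification for the real perturbed KKT condition).** *The real perturbed KKT condition holds if and only if $\hat x$ is isolated efficient and*

$$F^0\cap G^0\subseteq C(S,\hat x).\tag{14}$$

*Proof.* For a convex cone $K\ni0$, separation shows that $0\in\operatorname{int}(F_*+K)$ exactly when $F^0\cap K^0=\{0\}$. The real perturbed KKT condition thus means $F^0\cap G^0=\{0\}$. By (13), isolated efficiency means $F^0\cap C(S,\hat x)=\{0\}$. The result follows because $C(S,\hat x)\subseteq G^0$. ∎

In particular, (14) holds under the Abadie qualification $G^0\subseteq C(S,\hat x)$.

**Remark.** The strong KKT necessary condition of [9] applies only to isolated efficient solutions. Indeed, let $\hat x$ be efficient and suppose that $0\ne d\in F^0\cap G^0$. The Maeda qualification of [9] gives an index $i$ with $f_i'(\hat x;d)<0$. The extended Abadie qualification makes $d$ tangent to $\{x\in S:f_l(x)\le f_l(\hat x)\ \forall l\ne i\}$, on which $\hat x$ minimizes $f_i$. This is a contradiction, so $F^0\cap G^0=\{0\}$ and $\hat x$ is isolated efficient. Theorem 3 covers every efficient solution, including the non-isolated one in Example 1.
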